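# UNIVERSAL COORDINATION VIA A SINGLE HANDSHAKE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leshno and Sudan study a repeated two-action coordination game with observed actions. They prove that every countable set of coordinateable strategies extends to a countable, label neutral set of coordinateable strategies, one of which eventually coordinates with them all, itself included. We give a short, self-contained proof of this theorem. Our strategy tosses a coin until the two actions first agree, repeats the agreed action, and starts learning only if the agreement breaks down. Two copies of the strategy never reach the learning phase, so the interaction of two learners needs no analysis. The same opening also proves their theorem for uniformly coordinateable strategies.

## 1. Introduction

Two players repeatedly choose one of two actions, and would like their choices to agree from some period on. Each knows only that the other's strategy lies in a countable set $O$. Suppose that every member of $O$ is *coordinateable*: after any history, some strategy can still reach lasting agreement with it. Then one player can succeed by testing the members of $O$ in turn. But what if the other player runs the same test, possibly with the names of the two actions exchanged?

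The main theorem of Leshno and Sudan (2013, Theorem 3) says that randomization overcomes this obstacle. In their proof a player chooses afresh, in every stage, between learning and waiting on one of the two constant actions. Two such players may be in different stages at the same time. The proof therefore introduces a second family of stopping thresholds, maximized over earlier strategies and their states, so that one player's wait outlasts the other's stage. It then bounds from below the chance of a successful overlap.

We show that two learners need never meet. Our strategy opens with a **handshake**: toss a coin until the actions agree, and then repeat that action. If the opponent keeps the agreement forever, there is nothing to learn. If he breaks it, he is not a copy of our strategy, and we may treat him as a member of $O$ for the rest of the game. The handshake costs only finitely many disagreements, and it leaves the opponent coordinateable.

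This removes the random choice of roles, the second family of thresholds and the overlap argument. What remains is a single probability estimate. That estimate also shows that the new strategy is itself coordinateable, a part of the statement that the original proof leaves implicit.

### 1.1. Related and prior work.

Both theorems below are due to Leshno and Sudan (2013), and we know of no other proofs than theirs. Our learning stages are a variant of theirs, which build on Goldreich et al. (2012). Learning by enumeration goes back to Gold (1967). Montagna and Osherson (1999) and Case et al. (2005) study learning to coordinate with computable players, and the latter show that random bits help.

The rule of randomizing until the first agreement and then repeating it comes from Crawford and Haller (1990). The idea of a handshake by which a strategy recognizes its own kind comes from Robson (1990). Following a convention while the partner conforms, and otherwise falling back on a learner, is a familiar design in multiagent learning; see Conitzer and Sandholm (2003) and especially Loftin et al. (2023). Those papers concern stationary opponents or regret. Our contribution is to observe that the Crawford–Haller rule, used once as such a convention, disposes of the symmetric part of the Leshno–Sudan theorem. The proofs rely on no theorem from these papers.

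### 1.2. Organization of this paper.

Section 2 illustrates the handshake, and Section 3 gives the definitions. Section 4 proves the main theorem and then its uniform version. Section 5 concludes.

## 2. Coordination as a handshake

**Example 1.** Every morning Alice and Bob each tune to one of two radio channels. Both pick at random until they hear each other, and then stay where they are. They succeed with probability 1, even if the channel Alice calls 0 is the one Bob calls 1.

**Example 2.** Alice behaves as before, but Bob changes channel every day. She still finds him, since a fair coin matches any opponent with probability $1/2$. The next day he is gone, which tells her that he does not follow her rule. She can now study his behavior without fear that he is a copy of herself.

Alice never has to decide whether Bob really is a copy. Any opponent who imitates one forever is already coordinating with her.

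## 3. Model and Definitions

In each period two players simultaneously choose actions from $A=\{0,1\}$, and both actions are then observed. The period is a **match** if the actions are equal and a **miss** otherwise. Let $H=(A\times A)^*$ be the set of finite histories. Each player records her own action first, so when one player's history is $h$, the other's is the history $h^*$ obtained by reversing every pair.

A strategy is a map $S:H\to\Delta(A)$, and the players randomize independently given the history. The continuation of $S$ after $h$ is the strategy $S|h$ defined by $(S|h)(g)=S(hg)$. We write $Z$ for the strategy that always plays 0.

**Definition 1.** Two strategies **eventually coordinate** if, with probability 1, their play has finitely many misses. Equivalently, the probability of a miss after the first $T$ periods tends to 0 as $T\to\infty$. A strategy is **universal for** a set $O$ if it eventually coordinates with every member of $O$.

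**Definition 2.** A strategy $S$ is **coordinateable** if for every $h\in H$ some strategy eventually coordinates with $S|h$.

*Remark.* Leshno and Sudan phrase Definition 2 in terms of the states of a machine whose state is determined by the history. Each $S|h$ is that machine started in some state, so their condition implies ours. Conversely, ours is theirs for the machine whose states are the histories. Their changing environments are absorbed into the strategies by fixing a labeling of the actions.

A bar denotes the exchange of 0 and 1 in an action, a distribution or a history. The **label switch** of $S$ is the strategy $\bar S(h)=\overline{S(\bar h)}$.

**Definition 3.** A set of strategies is **label neutral** if it contains the label switch of each of its members.

Switching both players' labels does not change the distribution of the misses. Hence $\bar S$ is coordinateable whenever $S$ is.

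## 4. Symmetric Coordination: a short proof

**Theorem 1** (Leshno and Sudan, Theorem 3). *Every countable set $O$ of coordinateable strategies, randomized or not, is contained in a countable, label neutral set $O'$ of coordinateable strategies such that some $U\in O'$ is universal for $O'$.*

Stage 0 of the construction is the handshake, and it takes care of $U$ and $\bar U$. The later stages take care of $O$.

*Proof.* Enlarge $O$ so that it contains $Z$ and is label neutral. Its members are still coordinateable. List them as $S_1,S_2,\dots$, each appearing infinitely often. For every $j\ge1$ and $h\in H$, choose a strategy $C_{j,h}$ that eventually coordinates with $S_j|h^*$, and an integer $T_{j,h}$ such that

$$\mathbb P\big(C_{j,h}\text{ and }S_j|h^*\text{ have a miss after their first }T_{j,h}\text{ periods}\big)\le 1/j. \tag{1}$$

The strategy $U$ plays in stages $0,1,2,\dots$. Each stage opens with a *grace period* and ends with the first miss after the grace period.

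- In **stage 0**, the grace period lasts up to and including the first match. During it $U$ tosses a fair coin in every period. After it $U$ repeats the matched action.
- In **stage $j\ge1$**, begun at history $h$, the grace period lasts $T_{j,h}$ periods. Throughout the stage $U$ follows $C_{j,h}$, started afresh.

The history determines the current stage and when it began, so $U$ is a strategy. A fair coin matches any opponent with probability $1/2$, so all grace periods are almost surely finite. The set $O'=O\cup\{U,\bar U\}$ is countable and label neutral.

*Against $U$ or $\bar U$.* Stage 0 is unchanged by switching labels. So both players toss coins until they match, and then both repeat the matched action forever.

*Against $S\in O$.* We let play start from an arbitrary history $h$. Take any $j$ with $S_j=S$ that exceeds the number of the current stage. If stage $j$ begins at a history $g$, then during that stage $C_{j,g}$ plays against $S_j|g^*$. By (1), the stage ends with conditional probability at most $1/j$. Since grace periods are finite, infinitely many misses would make every stage end. Therefore

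$$\mathbb P(\text{infinitely many misses})\le\mathbb P(\text{stage }j\text{ ends})\le 1/j .$$

As $j$ can be arbitrarily large, $U|h$ and $S|h^*$ eventually coordinate.

Taking $h$ empty shows that $U$ is universal for $O'$. Taking $S=Z$ and $h$ arbitrary shows that $U$ is coordinateable, and hence so is $\bar U$. $\square$

The proof has three further consequences.

*Remark (Impossible histories).* It suffices to assume Definition 2 at those histories that $S$ can produce with positive probability. Choose $C_{j,h}$ and $T_{j,h}$ arbitrarily whenever no strategy eventually coordinates with $S_j|h^*$. Play from the empty history against $S_j$ almost surely avoids such histories, and for $Z$ there are none.

*Remark (Randomness).* The proof uses only property (1) of $C_{j,h}$. View $C_{j,h}$ as a deterministic strategy with a random seed. By averaging, some fixed seed satisfies (1). So $U$ can be made deterministic after the first match, and it then tosses two coins in expectation against any opponent. Deleting stage 0 leaves a deterministic strategy that is universal for $O$. This recovers Theorem 1 of Leshno and Sudan, along with the extension to randomized opponents that they mention.

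*Remark (Misses in self-play).* Against $U$ or $\bar U$, the expected number of misses is $\sum_{n\ge1}2^{-n}=1$. No strategy $V$ does better against $\bar V$. Indeed, while all periods have been misses we have $h^*=\bar h$, so the two players choose 1 with probabilities $p$ and $1-p$ for some $p$. They match with probability $2p(1-p)\le1/2$. Hence the first $n$ periods are all misses with probability at least $2^{-n}$.

### 4.1. Uniform coordination.

Leshno and Sudan also consider opponents with whom one can coordinate without knowing the past. The same handshake works in this setting.

**Definition 4.** A strategy $S$ is **uniformly coordinateable** if there are a strategy $C$ and a function $k:(0,1]\to\mathbb N$ with the following property. For all $h\in H$ and $\epsilon\in(0,1]$, the play of $C$ against $S|h$ has at most $k(\epsilon)$ misses with probability at least $1-\epsilon$.

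Leshno and Sudan call $k$ "bounded". We read this as finite-valued, since the function in their own proof grows like $\log(1/\epsilon)$. Uniform coordinateability is again preserved by label switching.

**Theorem 2** (Leshno and Sudan, Theorem 4). *Every countable set $O$ of uniformly coordinateable strategies, randomized or not, is contained in a countable, label neutral set $O'$ of uniformly coordinateable strategies such that some $U\in O'$ is universal for $O'$.*

*Proof.* Enlarge $O$ as before and list it as $S_1=Z,S_2,\dots$, allowing repetitions. Let $C_j$ and $k_j$ be as in Definition 4 for $S_j$, with $C_1=Z$. Keep stage 0. In each later stage, $U$ draws $j\ge1$ with probability $2^{-j}$ and follows $C_j$, started afresh. After each miss it ends the stage with probability $1/2$. Put $O'=O\cup\{U,\bar U\}$. Play against $U$ or $\bar U$ is as before.

Consider play against $S_j$, and let $k=k_j(1/2)$. A stage after stage 0 lasts forever if $U$ draws $j$, its first $k$ stopping decisions all say to continue, and $C_j$ has at most $k$ misses. Whatever the past, this has probability at least $2^{-j}\cdot2^{-k}\cdot\frac12$. So almost surely there are finitely many stages. Each stage almost surely contains finitely many misses, so $U$ is universal for $O'$.

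Now let $U$ play against $Z$, starting from any internal state. After any miss, there is no further miss with conditional probability at least $1/4$:

- after a miss in the grace period of stage 0, the next toss is 0 with probability $1/2$;
- after the miss that ends stage 0, the strategy $C_1=Z$ is drawn with probability $1/2$;
- after a later miss, the stage ends and $C_1$ is drawn with probability $1/4$.

Hence there are more than $m$ misses with probability at most $(3/4)^m$.

Finally, this procedure remembers private draws, so we convert it to a map on histories in the standard way (Kuhn, 1953). Let $U(h)$ be the conditional distribution of its next action given $h$, and let $U$ play 0 at histories the procedure cannot produce. The distribution of play against any opponent is unchanged. Each $U|h$ is either $Z$ or a mixture of continuations from internal states, so it obeys the bound $(3/4)^m$ against $Z$. Thus $U$ and $\bar U$ are uniformly coordinateable. $\square$

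## 5. Concluding Remarks

In Theorem 1 the two difficulties of the problem can be handled separately. Symmetry is dealt with once, by the coin tosses before the first match. Ignorance of the opponent is dealt with afterwards, by a deterministic enumeration.

The handshake does not depend on $O$. Two players who build their strategies from different sets or different enumerations therefore still coordinate, provided their labelings agree or differ by the global exchange of 0 and 1. As in the original theorem, the strategy of Theorem 1 is not claimed to be computable, and we give no bound on the time it needs against a member of $O$.
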